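# Nonlinear ICA with orthogonal Jacobians: identifiability of typical mixing functions for all source densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent mechanism analysis is the version of nonlinear Independent Component Analysis in which the Jacobian of the mixing function has orthogonal columns. Buchholz, Besserve and Schölkopf (2022) conjectured that typical models of this kind are identifiable. We prove this for smooth maps in every dimension $d\ge3$, in a stronger form: an open and dense set of orthogonal mixing functions on a closed box is identifiable for all positive continuous source densities at once. Neither non-Gaussianity nor analyticity is needed. The criterion is the non-vanishing of one polynomial in the derivatives of the mixing function up to order $3d^2+d+5$. It holds for almost every member of a finite-dimensional family through any given map, and it makes the recovery of the sources Hölder stable. We also give a condition that applies to exceptional maps and to $d=2$. Every orthogonal map on $\mathbb R^d$ with bounded condition number is identifiable if the source densities are positive and locally Lipschitz and at most one of them is infinitely differentiable.

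## 1 Introduction

Recovering independent latent factors from their mixtures is a basic task in signal processing and representation learning. Independent Component Analysis (ICA) models an observation as $X=f(S)$, where $f$ is invertible and the components of $S$ are independent. If $f$ is linear and at most one source is Gaussian, the law of $X$ determines the sources up to order and scale (Comon, 1994). If $f$ is unrestricted, infinitely many entangled solutions fit the same law (Hyvärinen and Pajunen, 1999; Locatello et al., 2019).

Independent Mechanism Analysis (IMA), proposed by Gresele et al. (2021), lies between these two cases. It requires the columns of the Jacobian of $f$ to be orthogonal at every point. This class is infinite-dimensional, and variational autoencoders are biased towards it (Rolínek et al., 2019; Reizinger et al., 2022). Whether the constraint determines the sources is therefore a central question for unsupervised disentanglement.

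**Identifiability under orthogonality constraints.** Gresele et al. (2021) showed that the constraint excludes the standard spurious solutions in important cases. Identifiability is known within smaller classes, namely local isometries (Horan et al., 2021) and conformal maps (Buchholz et al., 2022). For the full class, Buchholz et al. (2022) gave counterexamples with rotation invariant data. They also proved a rigidity property: a solution cannot be deformed along an analytic path of solutions that stays fixed near the boundary. They conjectured that typical pairs of a mixing function and a source law are identifiable, leaving the meaning of "typical" open.

Later results add hypotheses. Allen (2024) requires the length of each Jacobian column to depend only on the corresponding source. Simon et al. (2026) work with maps that extend analytically to the boundary. They also impose a condition on the rotation field relating any two candidate solutions: wherever its pure partial derivatives vanish, so must the mixed ones. Other work drops orthogonality and uses singularities of the source density. Jumps identify quantized factors (Barin-Pacela et al., 2024), and Laplace-like sources are identifiable under real analytic mixing (Manring and Huang, 2026).

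We prove the conjecture for $d\ge3$, with every smooth orthogonal map allowed as a competing solution. Only the mixing function has to be typical. The reason is a count of degrees of freedom. Orthogonal maps depend locally on $\binom d2$ functions of two variables, one for each coordinate plane (Darboux, 1910; Zakharov, 1998). A second solution with different axes misses one of these planes, and we show that this costs a whole function of two variables. The source densities are functions of one variable and cannot make up the loss.

**Outline.** Section 2 presents the model and the two constructions behind the count. Section 3 states the results, Section 4 gives explicit identifiable maps of $\mathbb R^d$, and Section 5 concludes. Notation, auxiliary results and proofs are in Appendices A, B and C.

## 2 Independent mechanism analysis

A *box* is a product of $d$ open intervals, bounded or not, and *smooth* means $C^\infty$. A *model* is a pair $(f,p)$ satisfying the following two assumptions.

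**Assumption 1 (Independent sources).** The vector $S$ has density $p(s)=\prod_i p_i(s_i)$ on a box $I$, where each $p_i$ is positive and continuous.

**Assumption 2 (Orthogonal mixing).** The map $f$ is a smooth diffeomorphism from $I$ onto an open subset of $\mathbb R^d$, and $Df^\top Df=\operatorname{diag}(H_1^2,\dots,H_d^2)$ for positive functions $H_i$.

We call such an $f$ an *orthogonal map*. Let $(g,q)$ be a second model, on a box $J$, with $g(J)=f(I)$ and the same law of $X$. Put $h=g^{-1}\circ f$, $\ell_i=\log p_i$ and $\mu_a=\log q_a$. A change of variables gives

$$\sum_i\ell_i(s_i)=\sum_a\mu_a(h_a(s))+\log|\det Dh(s)|,\qquad s\in I.\tag{1}$$

The model $(f,p)$ is *identifiable* if, for every such $(g,q)$, the map $h$ is componentwise up to a permutation of the coordinates. Call a matrix *monomial* if it has exactly one nonzero entry in each row and column. Since $I$ is a box, $h$ has the required form exactly when $Dh$ is monomial everywhere.

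**Ambiguous Taylor polynomials.** Composing $f^{-1}$ and $g^{-1}$ with the source distribution functions gives two unmixing maps $u$ and $w$. Each has orthogonal gradients, and their Jacobian determinants agree up to sign. We record these constraints to finite order.

Let $\mathcal J_n$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $n$ that vanish at $0$. Let $\mathcal P_n$ be the set of pairs $(u,w)\in\mathcal J_n^2$ such that $Du(0)$ and $Dw(0)$ are invertible, $Dw(0)Du(0)^{-1}$ is not monomial, and the polynomials

$$\langle\nabla u_i,\nabla u_j\rangle\ \ (i\ne j),\qquad\langle\nabla w_a,\nabla w_b\rangle\ \ (a\ne b),\qquad\det Du-\det Dw\tag{2}$$

have no terms of degree less than $n$. Set

$$\kappa=\binom d2,\qquad N=3d^2+d+5,\qquad r=\sum_{n=1}^N(\kappa n+d).$$

Write $j_xf\in\mathcal J_N$ for the Taylor polynomial of degree $N$ of $f(x+\cdot)-f(x)$. The *ambiguous set* is

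$$\mathcal B=\big\{j_0(u^{-1}\circ\alpha):\ (u,w)\in\mathcal P_N,\ \alpha\in\mathcal J_N\text{ componentwise},\ \det D\alpha(0)\ne0\big\},$$

where $u^{-1}$ is the local inverse at $0$. The map $\alpha$ accounts for the source densities. Fix a real polynomial $\Pi$ on $\mathcal J_N$ whose zero set $\mathcal Z$ is the Zariski closure of $\mathcal B$. It depends only on $d$.

**Ribaucour perturbations.** A sum of orthogonal maps is in general not orthogonal, so we need a way to perturb within the class. We use the vectorial Ribaucour transformation (Liu and Mañas, 1998; Dajczer et al., 2007). An orthogonal map satisfies $\partial_i\partial_jf=\gamma_{ij}\partial_if+\gamma_{ji}\partial_jf$ for $i\neq j$, with smooth coefficients $\gamma_{ij}$ (Appendix B). Let $\phi$ be a column of $m$ smooth solutions of the same linear system,

$$\partial_i\partial_j\phi=\gamma_{ij}\,\partial_i\phi+\gamma_{ji}\,\partial_j\phi,\qquad i\ne j.\tag{3}$$

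Define a $d\times m$ matrix function $F$ and an $m\times m$ matrix function $\Omega$ by

$$F^\top\partial_if=\partial_i\phi,\qquad\partial_i\Omega=F^\top\partial_iF,\qquad\Omega+\Omega^\top=F^\top F.\tag{4}$$

For a small constant antisymmetric $m\times m$ matrix $A$, set

$$f_A=f-FA(\mathrm{Id}+\Omega A)^{-1}\phi.\tag{5}$$

Lemma 6 verifies that $\Omega$ exists and that $Df_A$ has orthogonal columns.

## 3 Identifiability theory

Some models are not identifiable, for instance the identity map with Gaussian sources. They can be excluded by a condition on the mixing function or by a condition on the sources.

### 3.1 Assumptions and discussion

The first condition involves the mixing function alone.

**Assumption 3 (Non-degenerate mixing).** We have $\Pi(j_xf)\ne0$ for all $x$ in a dense subset of $I$.

For analytic $f$, one such point suffices. It is not obvious from the definition that any orthogonal map satisfies Assumption 3. Showing that most do is the main step of the paper.

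The second condition puts only a growth restriction on $f$.

**Assumption 4 (Non-smooth sources).** We have $I=\mathbb R^d$ and $H_i/H_j\le c$ for all $i,j$ and some constant $c$. The densities $p_i$ are locally Lipschitz, and at most one of them is smooth on all of $\mathbb R$.

One singular point per source is enough, so Laplace sources qualify. The bound on $H_i/H_j$ holds for conformal maps and for bi-Lipschitz maps. Neither assumption is imposed on the competing model $(g,q)$.

### 3.2 Typical mixing functions

**Theorem 1.** *Let $d\ge3$ and let $f$ satisfy Assumptions 2 and 3. Then $(f,p)$ is identifiable for every $p$ satisfying Assumption 1.*

For a bounded box $I$, let $\mathcal O(I)$ be the set of orthogonal maps that extend to smooth embeddings of $\bar I$, with the $C^\infty$ topology. Put

$$\mathcal G(I)=\{f\in\mathcal O(I):\Pi(j_xf)\ne0\text{ for every }x\in\bar I\}.$$

**Theorem 2.** *Let $d\ge3$ and let $I$ be a bounded box. For every $f\in\mathcal O(I)$ there are a finite column $\phi$ of solutions of (3) and $\varepsilon_0>0$ such that $f_A\in\mathcal G(I)$ for Lebesgue almost every antisymmetric $A$ with $\|A\|<\varepsilon_0$. Moreover, $\mathcal G(I)$ is open and dense in $\mathcal O(I)$.*

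Together, the two theorems establish the conjecture of Buchholz et al. (2022) on $\mathcal O(I)$ for $d\ge3$. "Typical" may be read in the topological sense or in the sense of measure. The exceptional set does not depend on the source densities, which may even be chosen after $f$. Competing models need not be close to $f$ or regular at the boundary.

The proof of Theorem 1 is local, and no local argument of this kind is possible for $d=2$. Let $\rho$ be a positive analytic density in the plane and let $R$ be the rotation by a right angle. By the Cauchy–Kovalevskaya theorem, the equation

$$\partial_2g=\frac{R\,\partial_1g}{\rho(g)\,|\partial_1g|^2}$$

can be solved near any regular analytic initial curve. Every solution is orthogonal and locally maps Lebesgue measure to $\rho$. Every direction is thus locally a coordinate direction.

### 3.3 Approximate solutions

A fitted model satisfies the constraints only approximately. Let $\mathbb X=f(\bar I)$ and let $\rho$ be the density of $X$. For a candidate unmixing map $w:\mathbb X\to\mathbb R^d$, define

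$$\varepsilon(w)=\int_{\mathbb X}\Big\{\big|\,|\det Dw|-\rho\,\big|+\sum_{a<b}|\langle\nabla w_a,\nabla w_b\rangle|\Big\}\,dy.$$

The first term is the $L_1$ density error of a normalizing flow with uniform base distribution. The second measures the failure of orthogonality. Let $\mathcal M$ be the set of monomial matrices.

**Theorem 3.** *Let $d\ge3$ and $f\in\mathcal G(I)$, and let $p$ be a product density that is smooth and positive on $\bar I$. For every $M>0$ there are $C,\theta>0$ such that every $w$ with $\|w\|_{C^{N+1}(\mathbb X)}\le M$ satisfies*

$$\sup_{s\in I}\operatorname{dist}\big(D(w\circ f)(s),\mathcal M\big)\le C\,\varepsilon(w)^\theta.$$

Thus, if an estimator $\hat w_n$ stays in this ball and $\varepsilon(\hat w_n)=O_{\mathsf P}(n^{-a})$, it separates the sources at rate $n^{-a\theta}$.

### 3.4 Exceptional mixing functions

Maps with special structure, such as linear maps, can fail Assumption 3. Singularities of the sources then restore identifiability.

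**Theorem 4.** *Let $d\ge2$. Every model satisfying Assumptions 1, 2 and 4 is identifiable. This remains true if $f$ and its competitors are smooth embeddings into a Euclidean space of higher dimension, with orthogonal Jacobian columns.*

Two smooth sources cannot be allowed, as the Gaussian example shows. Orthogonality of the competitor cannot be dropped either. The Laplace density is smooth inside each orthant, so it is preserved by smooth twists supported there, of the kind constructed by Hyvärinen and Pajunen (1999). Singularities locate coordinate hyperplanes, as in Barin-Pacela et al. (2024). Orthogonality then gives a hyperbolic system that carries this information from one hyperplane to the whole space.

## 4 An explicit family

Take $f(s)=s$ on $\mathbb R^d$, with $d\geq3$. Then (3) reads $\partial_i\partial_j\phi=0$. Let $\phi$ list the constant $1$ and the functions $\tanh(s_i)^k$ for $i\le d$ and $1\le k\le N+1$. Here $F=D\phi^\top$, and $\partial_i\phi$ depends only on $s_i$, so we may take

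$$\Omega(s)=\tfrac12F(0)^\top F(0)+\sum_i\int_0^{s_i}\partial_i\phi\,(\partial_i^2\phi)^\top d\tau .$$

**Corollary 1.** *For almost every sufficiently small antisymmetric $A$, the map $f_A$ in (5) is an analytic bi-Lipschitz orthogonal map of $\mathbb R^d$ onto itself, and $(f_A,p)$ is identifiable for every $p$ satisfying Assumption 1.*

Standard Gaussian sources cannot be recovered when they are observed directly. They can be recovered after almost any of these arbitrarily small perturbations.

## 5 Conclusion

From three sources on, orthogonality of the Jacobian identifies a typical smooth mixing function whatever the positive continuous source densities are. Under smoothness bounds, the identification is stable. With non-smooth sources it extends to all well-conditioned mixing functions on $\mathbb R^d$ and to $d=2$.

Our results concern smooth maps, and Theorem 2 concerns square maps that are regular up to the boundary. We do not treat $d=2$ with two smooth sources. The order $N$ has not been optimized, and the exponent $\theta$ is not explicit.

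## A Notation

- $Df$ is the Jacobian matrix, with columns $\partial_if$. The identity matrix is $\mathrm{Id}$.
- $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell_1$ norm.
- $s_{-i}$ is the vector $s$ without its $i$-th coordinate.
- A map $\alpha$ is *componentwise* if each $\alpha_i$ depends only on $s_i$.
- A *form* is a homogeneous polynomial.
- A set is *semialgebraic* if it is a finite Boolean combination of polynomial equations and inequalities. A map is semialgebraic if its graph is.

## B Auxiliary results

The first lemma collects standard facts from Bochnak et al. (1998, Chapters 2 and 9).

**Lemma 1 (Semialgebraic sets).** *Let $E$ be a nonempty semialgebraic set.*

*(a) The set $E$ is a finite union of smooth submanifolds, the largest of which has dimension $\dim E$. Its Zariski closure has the same dimension.*

*(b) If $T$ is a semialgebraic map on $E$, then $T(E)$ is semialgebraic and*

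$$\dim T(E)\le\dim E\le\dim T(E)+\max_y\dim T^{-1}(y).$$

*(c) (Łojasiewicz) Let $E$ be compact and let $G,\Delta\ge0$ be continuous semialgebraic functions on $E$, with $\Delta=0$ wherever $G=0$. Then $\Delta^k\le CG$ for some $k\ge1$ and $C>0$.*

**Lemma 2 (Averaging over hyperplanes).** *Let $\varphi$ be smooth near $x$, with $\partial_j\varphi(x)\ne0$ for some $j\ne i$, and let $\mu$ be continuous near $\varphi(x)$. If $\chi$ is smooth and supported close enough to $x_{-i}$, then $s_i\mapsto\int\mu(\varphi(s))\chi(s_{-i})\,ds_{-i}$ is smooth near $x_i$.*

*Proof.* Substitute $t=\varphi(s)$ for $s_j$ and integrate out the remaining variables. The result is $\int\mu(t)k(s_i,t)\,dt$, where $k$ is smooth and compactly supported in $t$. ∎

We use the following identity three times. If an array $T_{ijk}$, indexed by distinct triples, is antisymmetric in its first two indices and symmetric in its last two, then

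$$T_{ijk}=-T_{jik}=-T_{jki}=T_{kji}=T_{kij}=-T_{ikj}=-T_{ijk},\tag{6}$$

so $T=0$. For an orthogonal map, this applies to $T_{ijk}=\langle\partial_if,\partial_j\partial_kf\rangle$. Hence $\partial_j\partial_kf$ lies in the span of $\partial_jf$ and $\partial_kf$, which defines the coefficients in (3).

The next lemma is where $d\ge3$ is needed. The linearized equations in a single basis also underlie the rigidity theorem of Buchholz et al. (2022). Here we compare two different bases. For an orthonormal basis $e$, let $V_n(e)$ be the space of vector fields whose components in that basis are forms of degree $n$ satisfying $\partial_iX_j+\partial_jX_i=0$ for $i\ne j$.

**Lemma 3 (Two different bases).** *Let $d\ge3$ and $n\geq1$. Let $e$ and $e'$ be orthonormal bases that do not define the same set of axes. Then*

$$K_n=\{(X,X')\in V_n(e)\times V_n(e'):\operatorname{div}X=\operatorname{div}X'\}$$

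*has dimension at most $(\kappa-1)n+3\kappa+2d+2$.*

*Proof.* Let $X\in V_n(e)$, written in the coordinates $y$ of $e$. By (6), $\partial_j\partial_kX_i=0$ for distinct $i,j,k$. So each monomial of $X_i$ contains at most one variable other than $y_i$. This has three consequences.

1. The form $Y_{ij}=\partial_jX_i=-Y_{ji}$ has degree $n-1$ and depends only on $(y_i,y_j)$. It therefore lies in a space of dimension $n$. The field $X$ is determined by the $Y_{ij}$ with $i<j$ and the $d$ coefficients of $y_i^n$ in $X_i$.
2. The divergence of $X$ is a sum of polynomials, each depending on at most two coordinates.
3. For $i\ne j$, we have $\partial_i\partial_j\operatorname{div}X=(\partial_i^2-\partial_j^2)Y_{ij}$.

The same holds for $X'$ in the basis $e'$.

A nonzero directional derivative has a kernel of dimension one on the forms of a given degree in two variables. A product of $k$ such derivatives thus has a kernel of dimension at most $k$.

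Since $d\ge3$, every axis is the intersection of two coordinate planes. The axes of $e$ and $e'$ differ, so some coordinate plane of $e$, say $E=\operatorname{span}(e_1,e_2)$, is not a coordinate plane of $e'$. For each $a<b$, choose a vector $v_{ab}$ that is orthogonal to $e'_a$ and $e'_b$ but not to $E$. Put $\Lambda=\prod_{a<b}\partial_{v_{ab}}$. By item 2, $\Lambda\operatorname{div}X'=0$. For $(X,X')\in K_n$, item 3 then gives

$$\Lambda(\partial_1-\partial_2)(\partial_1+\partial_2)Y_{12}=0.$$

On functions of $(y_1,y_2)$, this operator is a product of $\kappa+2$ nonzero directional derivatives. By item 1, $X$ ranges over a space of dimension at most $(\kappa-1)n+(\kappa+2)+d$.

If $X=0$, then $\operatorname{div}X'=0$, and item 3 confines each $Y'_{ab}$ to a space of dimension at most two. So $X'$ ranges over a space of dimension at most $2\kappa+d$. Adding the two bounds proves the claim. ∎

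**Lemma 4 (Size of the ambiguous set).** *If $d\ge3$, then $\dim\mathcal Z\le r-N$.*

*Proof.* The sets $\mathcal P_n$ are semialgebraic. Invertible matrices with orthogonal rows form a set of dimension $\kappa+d$. Hence $\dim\mathcal P_1\le2\kappa+2d$, which is below the bound of Lemma 3 for $n=1$.

For $n\ge2$, truncation maps $\mathcal P_n$ into $\mathcal P_{n-1}$. Two points of one fibre differ by a pair $(U,W)$ of homogeneous maps of degree $n$. Write $\nabla u_i(0)=c_ie_i$ and $\nabla w_a(0)=c'_ae'_a$ with orthonormal bases $e,e'$. Their axes differ, because $Dw(0)Du(0)^{-1}$ is not monomial. Put

$$X=Du(0)^{-1}U=\sum_i\frac{U_i}{c_i}\,e_i,\qquad X'=Dw(0)^{-1}W=\sum_a\frac{W_a}{c'_a}\,e'_a.$$

Subtract the terms of degree $n-1$ in (2) at the two points of the fibre. The first group gives $c_ic_j(\partial_iX_j+\partial_jX_i)=0$ in the basis $e$, so $X\in V_n(e)$. The second group gives $X'\in V_n(e')$. Since $\det Du(0)=\det Dw(0)\ne0$, the last polynomial gives $\operatorname{div}X=\operatorname{div}X'$. Each fibre therefore has dimension at most $\dim K_n$.

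The set $\mathcal B$ is the image of $\mathcal P_N$ and of the $dN$ coefficients of $\alpha$ under a rational map. By Lemmas 1 and 3,

$$\dim\mathcal Z\le\sum_{n=1}^N\big[(\kappa-1)n+3\kappa+2d+2\big]+dN=r-N\Big[\frac{N+1}2-(3\kappa+2d+2)\Big].$$

The last bracket equals $1$, because $N=6\kappa+4d+5$. ∎

The next lemma is a linear case of an existence theorem of Darboux (1910). We include a proof because we need solutions on the whole closed box.

**Lemma 5 (Prescribed leading terms).** *Let $f\in\mathcal O(I)$, $x\in\bar I$, $1\le l\le d$ and $n\ge1$. Then (3) has a scalar solution $\varphi\in C^\infty(\bar I)$ with $\varphi(s)=(s_l-x_l)^n+O(|s-x|^{n+1})$.*

*Proof.* We construct the derivatives $v_i=\partial_i\varphi$. Put $\omega_{ij}=\gamma_{ij}v_i+\gamma_{ji}v_j$. Let $v_l^0(s_l)=n(s_l-x_l)^{n-1}$, and $v_i^0=0$ for $i\ne l$. For $j\neq i$, let $s^{ij}(\tau)$ be the point whose $k$-th coordinate is $s_k$ if $k<j$ or $k=i$, is $\tau$ if $k=j$, and is $x_k$ otherwise. Consider the linear system

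$$v_i(s)=v_i^0(s_i)+\sum_{j\ne i}\int_{x_j}^{s_j}\omega_{ij}(s^{ij}(\tau))\,d\tau.\tag{7}$$

For $K\geq1$ and $0<\delta\leq1$, give $C^\nu(\bar I)$ the norm $\sum_{|\beta|\le\nu}\delta^{|\beta|}\sup e^{-K|s-x|_1}|\partial^\beta v|$. A derivative of order $|\beta|$ of an integral in (7) is of one of two kinds. It is an integral of derivatives of order at most $|\beta|$, or it is a combination of derivatives of order at most $|\beta|-1$ evaluated at $s^{ij}(s_j)$. Moreover, $|s^{ij}(\tau)-x|_1\le|s-x|_1-|s_j-\tau|$. The integral operator therefore has norm at most $C_\nu(K^{-1}+\delta)$, and it is a contraction for suitable $K$ and $\delta$. Hence (7) has a unique continuous solution, and this solution is smooth.

Let $R_{ij}=\partial_jv_i-\omega_{ij}$ for $i\ne j$. Differentiate (7), and write $\omega_{ij}(s)-\omega_{ij}(s^{ij}(s_j))$ as an integral along the remaining segments. This gives

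$$R_{ij}(s)=\sum_{k>j,\ k\ne i}\int_{x_k}^{s_k}(\partial_j\omega_{ik}-\partial_k\omega_{ij})(s^{ik}(\tau))\,d\tau.$$

The integrand contains derivatives $\partial_bv_a$ only with $a\ne b$. Replacing them by $\omega_{ab}+R_{ab}$ turns it into a linear combination of the $R_{ab}$ and the $v_a$, with smooth coefficients that do not depend on $v$. This algebraic identity also holds with $v_a=\partial_af$, for which the integrand and all $R_{ab}$ vanish. The vectors $\partial_af$ are linearly independent, so the coefficients of the $v_a$ are zero. Thus $R$ solves a homogeneous integral system, and the weighted supremum norm shows that $R=0$.

Since $\omega_{ij}=\omega_{ji}$, we have $v=\nabla\varphi$ for a function with $\varphi(x)=0$, and $\varphi$ solves (3). It equals $(s_l-x_l)^n$ on the $l$-th axis through $x$ and vanishes on the other axes. By (3), its lowest nonzero Taylor form has no mixed terms. That form is therefore determined by the values on the axes, and equals $(s_l-x_l)^n$. ∎

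**Lemma 6 (Ribaucour transformation).** *There is a smooth $\Omega$ satisfying (4). If $A$ is antisymmetric and $\mathrm{Id}+\Omega A$ is invertible, then $Df_A$ has orthogonal columns.*

*Proof.* Differentiate $F^\top\partial_if=\partial_i\phi$ in $s_j$, for $j\ne i$. Since $f$ and $\phi$ both solve (3), we get $(\partial_jF)^\top\partial_if=0$. Hence $\partial_jF=\partial_jf\,\lambda_j^\top$ for some $\lambda_j(s)\in\mathbb R^m$.

It follows that $(\partial_iF)^\top\partial_jF=0$ for $i\ne j$, so the differential form $F^\top dF$ is closed. Choose a primitive $\Omega$ equal to $\frac12F^\top F$ at one point. Then (4) holds everywhere.

Put $L=\mathrm{Id}+\Omega A$ and $T=AL^{-1}$, so that $\partial_iT=-T(\partial_i\Omega)T$. Differentiating (5) gives

$$\partial_if_A=(1-\lambda_i^\top T\phi)\,Q\,\partial_if,\qquad Q=\mathrm{Id}-FTF^\top.$$

Since $A$ is antisymmetric,

$$L^\top(T+T^\top)L=L^\top A+A^\top L=A^\top(\Omega+\Omega^\top)A.$$

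Thus $T+T^\top=T^\top F^\top FT$, which gives $Q^\top Q=\mathrm{Id}$. ∎

## C Proofs

### Proof of Theorem 1

Let $(g,q)$ be a competing model, and suppose that $Dh$ is not monomial everywhere. Take a point where $Dh$ has the largest number of nonzero entries. This number exceeds $d$, and the positions of the nonzero entries are constant on a small box $U$ around the point. By Assumption 3, there is $x\in U$ with $\Pi(j_xf)\ne0$.

**Reduction to smooth densities.** If row $a$ of $Dh$ has a single nonzero entry on $U$, in column $i$, then $h_a$ depends only on $s_i$ there. Replace $\ell_i$ by $\ell_i-\mu_a\circ h_a$ and $\mu_a$ by $0$. Do this for all such rows. Identity (1) still holds on $U$.

Every other row has at least two nonzero entries, so Lemma 2 applies to its term in (1), whatever $i$ is. Integrate (1) against a bump function $\chi(s_{-i})$ of integral one. This shows that each $\ell_i$ is smooth near $x_i$. By (1), $\sum_a\mu_a(t_a)$ is then smooth near $h(x)$, and so is each $\mu_a$.

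**Conclusion of the proof.** Translate the variables so that $x=f(x)=h(x)=0$. Near $0$, define

$$\alpha_i(s)=\int_0^{s_i}e^{\ell_i},\qquad\beta_a(t)=\int_0^{t_a}e^{\mu_a},\qquad u=\alpha\circ f^{-1},\qquad w=\beta\circ g^{-1}.$$

The matrices $Du$ and $Dw$ have orthogonal rows, and (1) gives $|\det Du|=|\det Dw|$. After changing the sign of $w_1$ if necessary, the determinants agree. The matrix $Dw(0)Du(0)^{-1}$ differs from $Dh(0)$ by invertible diagonal factors, so it is not monomial. Hence $(j_0u,j_0w)\in\mathcal P_N$. Since $f=u^{-1}\circ\alpha$, we obtain $j_0f\in\mathcal B$. This contradicts the choice of $x$. ∎

### Proof of Theorem 2

The set $\mathcal G(I)$ is open because $\bar I$ is compact. Let $f\in\mathcal O(I)$. For any column $\phi$ of solutions of (3) on $\bar I$, we have $f_A\to f$ in $C^\infty(\bar I)$ as $A\to0$. Embeddings of $\bar I$ form a $C^1$-open set, so Lemma 6 gives $f_A\in\mathcal O(I)$ for small $A$. Density therefore follows from the first assertion of the theorem, which we now prove.

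**Rank of the perturbation.** We first show that (5) moves the Taylor polynomial in $r$ independent directions. A related completeness property of Ribaucour transformations for $d=3$ is due to Ganzha (1996).

The derivative of $A\mapsto f_A$ at $0$ is $A\mapsto-FA\phi$. Let $\varphi=a^\top\phi$ and $\tilde\varphi=b^\top\phi$ with $a,b\in\mathbb R^m$. In the direction $A=ab^\top-ba^\top$, the derivative is the vector field

$$\sum_k(\varphi\,\partial_k\tilde\varphi-\tilde\varphi\,\partial_k\varphi)\,H_k^{-2}\partial_kf.\tag{8}$$

Fix $x\in\bar I$, and write $z=s-x$ and $\xi_k=H_k^{-2}(x)\partial_kf(x)$. The vectors $\xi_k$ form a basis. Let $\phi$ contain the constant $1$ and the solutions from Lemma 5 with leading terms $z_i^n$, for $i\le d$ and $n\le N+1$. For $1\le n\le N$, formula (8) gives fields with the following leading terms of degree $n$.

- For $i<j$ and $k,l\ge1$ with $k+l=n+1$, the solutions starting with $z_i^k$ and $z_j^l$ give $l\,z_i^kz_j^{l-1}\xi_j-k\,z_i^{k-1}z_j^l\,\xi_i$.
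- The constant and the solution starting with $z_i^{n+1}$ give $(n+1)z_i^n\xi_i$.

These $\kappa n+d$ expressions are linearly independent, because no product of a monomial and a basis vector occurs in two of them. Ordering the fields by degree shows that $A\mapsto j_xf_A$ has rank at least $r$ at $A=0$.

The rank remains at least $r$ at nearby points $x$, and it cannot decrease when functions are added to $\phi$. By compactness, one finite column $\phi$ works for all $x\in\bar I$. By compactness again, there is $\varepsilon_0>0$ such that $\Psi(x,A)=j_xf_A$ has rank at least $r$ in $A$ whenever $x\in\bar I$ and $\|A\|<\varepsilon_0$.

**Conclusion of the proof.** We finish with a parametric transversality argument. Let $m'=m(m-1)/2$ be the dimension of the space of matrices $A$, and extend $\Psi$ smoothly in $x$ slightly beyond $\bar I$. Near any $(x,A)$ as above, there are linear maps $\pi$ into $\mathbb R^r$ and $\pi'$ into $\mathbb R^{m'-r}$ such that

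$$(x,A)\longmapsto(x,\pi\Psi(x,A),\pi'A)$$

is a local diffeomorphism. It sends $\Psi^{-1}(\mathcal Z)$ into $\mathbb R^d\times\pi(\mathcal Z)\times\mathbb R^{m'-r}$. By Lemmas 1 and 4, this set is a finite union of manifolds of dimension at most

$$d+(r-N)+(m'-r)<m'.$$

The set of pairs with $x\in\bar I$, $\|A\|<\varepsilon_0$ and $j_xf_A\in\mathcal Z$ is thus covered by countably many manifolds of dimension less than $m'$. Its projection onto the space of matrices $A$ has Lebesgue measure zero. For every other $A$ in the ball, $f_A\in\mathcal G(I)$. ∎

### Proof of Corollary 1

The functions $\phi$, $F$ and $\Omega$ are analytic, and they and their first derivatives are bounded on $\mathbb R^d$. For small $A$, the map $f_A$ is therefore analytic and satisfies $\sup\|Df_A-\mathrm{Id}\|\le1/2$. It is a bi-Lipschitz diffeomorphism of $\mathbb R^d$, and it is orthogonal by Lemma 6.

At $x=0$, the column $\phi$ has all the leading terms used in the previous proof. That proof, applied to a small box around $0$, gives $\Pi(j_0f_A)\ne0$ for almost every small $A$. The analytic function $x\mapsto\Pi(j_xf_A)$ is then nonzero on a dense set, and Theorem 1 applies. ∎

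### Proof of Theorem 3

The left-hand side is bounded, so we may assume that $\varepsilon=\varepsilon(w)$ is small. Let $P$ be the componentwise map formed by the source distribution functions, and put $u=P\circ f^{-1}$. Then $Du$ has orthogonal rows and $|\det Du|=\rho$.

We use the Gagliardo–Nirenberg inequality (Nirenberg, 1959), transferred from $\bar I$ to $\mathbb X$ by $f$:

$$\|E\|_{C^{k-1}}\le C\,\|E\|_{L_1}^{1/(k+d)}\,\|E\|_{W^{k,\infty}}^{1-1/(k+d)}.$$

With $k=1$, it gives $|\det Dw|\ge\frac12\min\rho$ for small $\varepsilon$. After changing the sign of $w_1$ if necessary, $\det Dw$ and $\det Du$ have the same sign on $\mathbb X$. With $k=N$, the inequality then bounds the $C^{N-1}$ norms of all the expressions in (2) by $C\varepsilon^{1/(N+d)}$.

Let $\mathcal K$ be the set of triples $(\bar u,\bar w,\alpha)\in\mathcal J_N^3$, with $\alpha$ componentwise, whose coefficients are bounded by $M'$ and for which

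$$|\det D\bar u(0)|,\quad|\det D\bar w(0)|,\quad|\det D\alpha(0)|,\quad|\Pi(j_0(\bar u^{-1}\circ\alpha))|$$

are all at least $1/M'$. This set is compact and semialgebraic. For $M'$ large enough in terms of $f$, $p$ and $M$, it contains $(j_{f(x)}u,j_{f(x)}w,j_xP)$ for every $x\in\bar I$.

On $\mathcal K$, let $G$ be the norm of the vector of coefficients of degree less than $N$ in (2), and let

$$\Delta=\operatorname{dist}\big(D\bar w(0)D\bar u(0)^{-1}D\alpha(0),\mathcal M\big).$$

If $G=0$ and $\Delta>0$, then $(\bar u,\bar w)\in\mathcal P_N$, so $\Pi(j_0(\bar u^{-1}\circ\alpha))=0$. This is impossible on $\mathcal K$. Lemma 1(c) thus gives $\Delta^k\le CG$ for some $k$. At the triple associated with $x$, we have $\Delta=\operatorname{dist}(D(w\circ f)(x),\mathcal M)$ and $G\le C\varepsilon^{1/(N+d)}$. The claim follows with $\theta=1/(k(N+d))$. ∎

### Proof of Theorem 4

From $Df=(Dg\circ h)\,Dh$, we see that $Dh\,(Df^\top Df)^{-1}Dh^\top$ is diagonal. That is,

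$$\sum_kH_k^{-2}\,\partial_kh_a\,\partial_kh_b=0,\qquad a\ne b.\tag{9}$$

We prove by induction on $d$ that a smooth diffeomorphism $h$ from $\mathbb R^d$ onto a box has a monomial Jacobian whenever (1), (9) and Assumption 4 hold. Here the $H_k$ may be any smooth positive functions with bounded ratios, so the dimension of the observations plays no role.

The case $d=1$ is trivial. Let $d\ge2$. After relabelling and translating, $\ell_1$ is not smooth on any neighbourhood of $0$. Put $\Sigma=\{s_1=0\}$. By (1), every $\mu_a$ is locally Lipschitz.

**Analysis of the singular hyperplane.** At each $x\in\Sigma$, some $h_a$ satisfies $\partial_jh_a(x)=0$ for all $j\ge2$. Otherwise, averaging (1) with Lemma 2 would make $\ell_1$ smooth near $0$. The index $a$ is unique because $Dh$ is invertible. The sets of points with a given index are closed and partition the connected set $\Sigma$, so the index is constant. We may assume that it is $1$ and that $h_1=0$ on $\Sigma$.

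The image $h(\Sigma)$ is open and closed in $J\cap\{t_1=0\}$. Hence $\tilde h=(h_2,\dots,h_d)|_\Sigma$ is a diffeomorphism from $\mathbb R^{d-1}$ onto a box.

Write $h_1=s_1v(s)$ with $v$ smooth. We claim that $v$ is constant on $\Sigma$. Suppose that $\partial_jv(x)\ne0$ for some $x\in\Sigma$ and $j\ge2$, and use $v$ in place of $s_j$ as a coordinate near $x$. At fixed $s_1$, integrate (1) against $\eta(v)$ times a bump function of integral one in the other coordinates. The functions $s_k$ and $h_k$ with $k\ge2$ have nonzero differentials along $\Sigma$, so Lemma 2 applies to their terms. It follows that

$$\ell_1(\tau)\int\eta(v)\,dv-\int\mu_1(\tau v)\,\eta(v)\,dv\quad\text{is smooth near }\tau=0\tag{10}$$

for every smooth $\eta$ supported close enough to $v(x)$.

Take $\int\eta=1$ and let $B(\tau)=\int\mu_1(\tau v)\eta(v)\,dv$. For $\tau\ne0$, integration by parts gives

$$\tau B'(\tau)=-\int\mu_1(\tau v)\,(v\eta)'(v)\,dv.$$

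The function $(v\eta)'$ has integral zero. The right-hand side therefore vanishes at $0$, and it is smooth near $0$ by (10). So $B'$ extends smoothly across $0$, and the continuous function $B$ is smooth there. By (10), $\ell_1$ is smooth near $0$, a contradiction. This proves the claim.

On $\Sigma$, identity (1) now reads

$$\prod_{j\ge2}p_j(s_j)=\frac{q_1(0)\,|v|}{p_1(0)}\,\prod_{a\ge2}q_a(h_a)\,|\det D\tilde h|.$$

Integrating over $\Sigma$ shows that the constant factor equals $1$. Equation (9) gives $\partial_1h_a=0$ on $\Sigma$ for $a\ge2$. Thus $\tilde h$ satisfies the hypotheses in dimension $d-1$, and its Jacobian is monomial by induction. After permuting and reflecting the coordinates of $J$, the matrix $Dh$ is diagonal and positive on $\Sigma$.

**Analysis of the hyperbolic system.** Wherever the diagonal of $Dh$ is positive, define for $i\ne j$

$$z_{ij}=\frac{\partial_jh_i}{\partial_ih_i},\qquad b_{ij}=H_i^2z_{ij},\qquad\psi_i=\mu_i(h_i)+\log\partial_ih_i-\ell_i(s_i),$$

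and put $z_{ii}=0$. We have shown that $b=0$ and $\psi_1=0$ on $\Sigma$.

Fix $R>0$ and consider the cone $\{s_1\ge0,\ |s_{-1}|\le R-cs_1\}$. Let $\tau_0$ be the largest level up to which $Dh$ is diagonal and positive and $\psi_1=0$ in this cone. Suppose that $\tau_0<R/c$. On a thin slab of the cone above $\tau_0$, the diagonal of $Dh$ is positive and $b$ is small. Below, $O(|b|)$ denotes a function bounded almost everywhere on this slab by a constant times $|b|$. Since $b$ is smooth, derivatives of terms quadratic in $b$ are $O(|b|)$.

By (9), $b_{ij}+b_{ji}$ is quadratic in $b$ with smooth coefficients. Hence $\nabla(b_{ij}+b_{ji})=O(|b|)$. Equality of mixed derivatives gives $\partial_kb_{ij}-\partial_jb_{ik}=O(|b|)$ for distinct $i,j,k$. Applying (6) up to these errors, we get

$$\partial_1b_{jk}=O(|b|),\qquad j,k\ge2,\ j\ne k.\tag{11}$$

Since $\mu_i$ is locally Lipschitz, we have $\partial_k\psi_i=H_i^{-2}\partial_ib_{ik}+O(|b|)$ for $k\ne i$. By (1), $\sum_i\psi_i=-\log\det(\mathrm{Id}+z)$. The gradient of this sum is $O(|b|)$, because $z$ has zero trace. Combining these facts gives, for $j\ge2$,

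$$\partial_1b_{1j}=H_1^2\,\partial_j\psi_1+O(|b|),\qquad\partial_1\psi_1=\sum_{k\ge2}H_k^{-2}\,\partial_kb_{1k}+O(|b|).\tag{12}$$

**Conclusion of the proof.** We apply the classical energy method to (11) and (12). Set

$$\mathcal E=H_1^2\psi_1^2+\sum_{j\ge2}H_j^{-2}b_{1j}^2+\sum_{j,k\ge2,\ j\ne k}b_{jk}^2,\qquad\Phi_j=2H_1^2H_j^{-2}\psi_1b_{1j}.$$

Since $b_{j1}=-b_{1j}+O(|b|^2)$ and $b$ is small, we have $|b|^2+\psi_1^2\le C\mathcal E$. Equations (11) and (12), together with $H_1/H_j\le c$, yield

$$\partial_1\mathcal E\le\sum_{j\ge2}\partial_j\Phi_j+C\mathcal E\quad\text{almost everywhere},\qquad|\Phi|\le c\,\mathcal E.$$

All these functions are Lipschitz on the slab. Let $e(\tau)$ be the integral of $\mathcal E$ over the section of the cone at $s_1=\tau$. The radius of this section decreases at speed $c$. By the divergence theorem, for almost every $\tau$,

$$e'(\tau)\le\int_{|s_{-1}|=R-c\tau}(|\Phi|-c\,\mathcal E)+Ce(\tau)\le Ce(\tau).$$

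As $e(\tau_0)=0$, Grönwall's inequality gives $\mathcal E=0$ on the slab. This contradicts the maximality of $\tau_0$, so $Dh$ is diagonal on the whole cone. The same argument applies for $s_1\le0$. Letting $R\to\infty$ shows that $Dh$ is diagonal on $\mathbb R^d$. ∎
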